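# Secret Signs and Low-Rank Masks for Analog Secure Distributed Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog secure distributed matrix multiplication hides real matrices under Gaussian noise, whose variance governs the rounding error. For a fixed linear scheme and $n\times n$ inputs with entries in $[-1,1]$, a small total leakage $\varepsilon$ requires variance of order $n^2/\varepsilon$. We ask what the user gains by first transforming the inputs with a private key. Random row and column signs lower the variance to order $n/\sqrt\varepsilon$. As $\varepsilon\to0$ this is optimal, including the constant, among orthogonal maps chosen independently of the input. A low-rank mask that depends on the input lowers the variance to $O(n\log^{18}(1/\varepsilon))$, provided $n$ exceeds a constant times $\log^4(1/\varepsilon)$. Neither method changes the number of workers, the recovery threshold or the dimensions of the shares. The factor $n$ is optimal up to logarithms among isometries selected by keys of nearly linear length. Security is analyzed in exact arithmetic.

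## I. Introduction

In secure distributed matrix multiplication (SDMM), a user has $N$ workers compute a product $AB$, and no coalition of $X$ workers should learn about the factors [2]. Over a finite field, uniform noise gives perfect secrecy. Makkonen and Hollanti [1] gave schemes over $\mathbb R$ and $\mathbb C$ that run in floating point and need no modular reduction. Their noise is Gaussian, so some information leaks. The leakage is inversely proportional to the noise variance $\sigma^2$, while the rounding error grows in proportion to it.

The leakage in [1] is counted per matrix entry. To hide a global property, such as whether $A$ is zero, the *total* leakage must be small. For $n\times n$ matrices, total leakage $\varepsilon$ costs variance of order $n^2/\varepsilon$.

A worker only multiplies the two matrices it receives, and need not know how they were made. The user both encodes and decodes, and can therefore keep part of the encoding secret without distributing any key. When secrecy is already perfect there is no reason to do so. We ask how much noise it saves in the analog domain.

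### A. Contributions and Related Work

Fix one of the schemes of [1], with its parameters. Let the inputs be real $n\times n$ matrices with entries in $[-1,1]$, and let $\varepsilon\le 1/64$. We leave the scheme unchanged and preprocess its inputs.

1. Secret row and column signs achieve total leakage $\varepsilon$ with $\sigma^2=O(n/\sqrt\varepsilon)$ (Theorem 1). Sign changes are exact in floating point. As $\varepsilon\to0$, no orthogonal map chosen independently of the input improves even the leading constant (Corollary 1).
2. Let $k=\lceil\log_2(3/\varepsilon)\rceil$ and $n\ge128k^4$. Secret permutations and an input-dependent low-rank mask, followed by signs, achieve $\sigma^2=O(k^{18}n)$ (Theorem 2). The user spends an expected $O(kn^2+k^9n)$ extra operations. The constants here are large, so this result is asymptotic.
3. If a key of $\kappa$ nats selects an affine isometry, in any manner, then $\sigma^2=\Omega(n^2/(\kappa+\varepsilon))$. This holds for large $n$ and $\kappa$ below a small multiple of $n^2$ (Corollary 2).

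Thus $\log_2\sigma^2$, the number of bits of precision spent on noise, falls from about $2\log_2n+\log_2(1/\varepsilon)$ to $\log_2n+O(\log\log(1/\varepsilon))$. The main new tool is a low-rank mask that makes all moments of order at most $k$ exactly independent of the input (Proposition 2).

The mutual information guarantees for the Gaussian schemes in [1], [3], [4] use variance inversely proportional to the leakage. The papers [5], [6] study a different trade-off, between differential privacy and accuracy with few workers. Our comparisons are with Gaussian analog schemes, and we claim no advantage over finite-field schemes.

Disguising outsourced matrices by secret permutations and scalings goes back to Atallah et al. [7]. Cohen, D'Oliveira and Sprintson [8] analyze input-independent low-rank masks for a single server over a finite field. Sao et al. [9] use invariances of the product to reduce quantization error.

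Several of our ideas come from other fields. The BLISS signature scheme [10] reduces Gaussian noise with one secret sign and rejection sampling. The scalings in items 1 and 3 parallel the square-root law of covert communication [11], [12]. Lemma 1 uses the second moment method for spiked matrices [13], and moment matching for Gaussian mixtures is standard in statistics [15]. Lemma 2 adapts Zhandry's small-range distributions [16], with Markov's inequality used as in [17].

### B. Organization

Section II sets up the model. Sections III and IV give the two constructions, and Section V gives the lower bounds. The Appendix contains two facts about polynomials and the calculation of the sharp constant.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The Euclidean and spectral norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$.

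### A. Information Theory and Gaussian Mixtures

Let $Z$ be a standard real Gaussian vector with law $\gamma$. Densities are taken with respect to $\gamma$, and $\|\cdot\|_\gamma$ is the norm of $L^2(\gamma)$. Suppose $Y$ has conditional density $f_x$ given $x$, and put $\bar f=\mathbb Ef_x$. For any density $g$ for which the terms are finite,

$$I(x;Y)=\mathbb E\,\mathrm{KL}(f_x\|g)-\mathrm{KL}(\bar f\|g)\le\sup_x\mathrm{KL}(f_x\|g).\tag{1}$$

Jensen's inequality gives

$$\mathrm{KL}(f\|g)\le\log\int\frac{f^2}{g}\,d\gamma\le\int\frac{(f-g)^2}{g}\,d\gamma.\tag{2}$$

We also use the standard Hermite expansion of a Gaussian mixture.

**Proposition 1** (see [14, Section 2]). *Let $h$ be a bounded random vector independent of $Z$, and let $h'$ be an independent copy. Let $f$ be the density of $h+Z$, and let $f^{(j)}$ be its orthogonal projection onto the span of the Hermite polynomials of degree $j$. Then $f^{(j)}$ is a linear function of the moments of $h$ of order $j$, and*

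$$\|f^{(j)}\|_\gamma^2=\frac{\mathbb E\langle h,h'\rangle^j}{j!}.$$

*In particular, $f^{(0)}=1$ and $\|f^{(2)}\|_\gamma^2=\frac12\|\mathbb E\,hh^T\|_F^2$.*

### B. Linear SDMM and the View of a Coalition

Let $A\in\mathbb R^{t\times s}$ and $B\in\mathbb R^{s\times r}$. We regard $x=(A,B)$ as a vector in $\mathbb R^d$, where $d=s(t+r)$.

In [1], each matrix is cut into blocks, and the entries at one position of all the blocks form a vector $a$. A coalition $\mathcal X$ of $X$ workers receives $aG^{\rm enc}_{\mathcal X}+zG^{\rm sec}_{\mathcal X}$, where $z$ is fresh Gaussian noise and $G^{\rm sec}_{\mathcal X}$ is invertible. Multiplying by the inverse and separating real and imaginary parts gives the following form.

**Definition 1.** A *base scheme* is an SDMM scheme that returns $AB$ for all real inputs and has two properties.

- The shares of each coalition of $X$ workers are an invertible linear function of $Y=Hx+\sigma Z$, for a matrix $H$ depending on the coalition. We put $Q=H^TH$.
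- The sets $[t]$ and $[r]$ are partitioned into groups of size at most $p$, and $[s]$ into groups of size at most $q$. We have $Q_{ee'}=0$ unless $e,e'$ are positions in the same matrix whose rows share a group and whose columns share a group. We put $m=pq$.

The real schemes of [1] have $(p,q)=(1,2M)$ for inner partitioning and $(p,q)=(2\max\{K,L\},1)$ for outer partitioning.

By a *fixed scheme* we mean a scheme of [1] with fixed $N$, $X$ and partition parameters, applied to real $n\times n$ matrices. Then $Q$ is block diagonal, with $\Theta(n^2)$ copies of each of two fixed nonzero blocks. Hence

$$\|Q\|_2=\Theta(1),\qquad\|Q\|_F=\Theta(n),\qquad\operatorname{tr}Q=\Theta(n^2).\tag{3}$$

**Definition 2.** A *preprocessing* is a randomized map $x\mapsto\tilde x$, after which the base scheme is run on $\tilde x$. Its randomness is fresh, private and independent of $Z$. The *leakage* to a coalition is

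$$\mathcal L=\sup I(x;\,H\tilde x+\sigma Z),$$

where the supremum is over all distributions of $x$ on $[-1,1]^d$. The scheme is *$\varepsilon$-secure* if $\mathcal L\le\varepsilon$ for every coalition of $X$ workers.

An $\varepsilon$-secure scheme is $(X,\delta)$-secure in the sense of [1], with $\delta=\varepsilon/\min\{ts,sr\}$. From now on we fix a coalition and write

$$\beta=\|Q\|_F/\sigma^2.$$

Our preprocessings do not depend on the coalition, so it suffices to meet each condition on $\sigma$ for the worst one.

### C. Noise Variance and Numerical Accuracy

With unit roundoff $u$, a worker computes $\hat A\hat B$ with entrywise error at most $su|\hat A||\hat B|$, to first order in $u$. Consider a fixed scheme whose input entries are $O(\sigma)$. The resulting bound on the expected error of an entry of $AB$ is $O(un^2\sigma^2)$. Halving the variance therefore saves one bit in this bound.

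As in [1], leakage refers to the exact real shares. By data processing, our upper bounds also hold if these shares are rounded before transmission. We do not analyze the effect of intermediate rounding on security.

## III. SDMM with Secret Signs

### A. Encoding and Decoding

The user draws diagonal matrices $D_1,D_2,D_3$ with independent uniform entries $\pm1$ and runs the base scheme on

$$\tilde A=D_1AD_2,\qquad\tilde B=D_2BD_3.$$

The product is recovered as $AB=D_1(\tilde A\tilde B)D_3$. We call this the *sign scheme*. Its key has $t+s+r$ bits.

### B. Security Analysis

Let $f_x$ be the density of $Y/\sigma$ when the sign scheme is run on $x$. The following estimate is used for both constructions.

**Lemma 1.** *If $x\in[-E,E]^d$, $\lambda\ge0$ and $m\lambda^2E^4\beta^2<1$, then*

$$\sum_{j\ge0}\lambda^j\|f_x^{(j)}\|_\gamma^2\le(1-m\lambda^2E^4\beta^2)^{-1/2}.$$

*Proof.* Stack $A$ above $B^T$ to form a matrix $C$. The preprocessing multiplies $C_{ij}$ by $\xi_i\zeta_j$, where $\xi\in\{\pm1\}^{t+r}$ and $\zeta\in\{\pm1\}^s$ are uniform. Let primes on $\xi,\zeta$ denote independent copies. By Proposition 1, the sum equals $\mathbb Ee^{\lambda T}$, where

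$$T=\sigma^{-2}\sum Q_{(i,j),(i',j')}\,C_{ij}C_{i'j'}\,\xi_i\xi'_{i'}\,\zeta_j\zeta'_{j'}.$$

Let $U=(\xi_i\xi'_{i'})$ and $V=(\zeta_j\zeta'_{j'})$, indexed by the ordered pairs that lie in a common group. These vectors are independent, and $T=U^TGV$ for a matrix $G$ with $\|G\|_F\le E^2\beta$.

On one row group, a linear form in $U$ is $\xi^TF\xi'$ for a matrix $F$ of order at most $p$. Since $\cosh y\le e^{y^2/2}$,

$$\mathbb E_{\xi'}\,e^{\xi^TF\xi'}\le e^{\|F^T\xi\|_2^2/2}\le e^{p\|F\|_F^2/2}.$$

Different groups are independent, so $\mathbb Ee^{\langle c,U\rangle}\le e^{p\|c\|_2^2/2}$ for every $c$. The same holds for $V$, with $q$ in place of $p$.

Let $g$ be a standard Gaussian vector and let $s_i$ be the singular values of $G$. Then

$$\mathbb Ee^{\lambda T}\le\mathbb E\,e^{p\lambda^2\|GV\|_2^2/2}=\mathbb E\,e^{\sqrt p\,\lambda\,g^TGV}\le\mathbb E\,e^{m\lambda^2\|G^Tg\|_2^2/2}=\prod_i(1-m\lambda^2s_i^2)^{-1/2}.$$

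Finally, $\prod_i(1-m\lambda^2s_i^2)\ge1-m\lambda^2\|G\|_F^2$. ∎

**Theorem 1.** *If $m\beta^2<1$, the sign scheme satisfies*

$$\mathcal L\le-\tfrac12\log(1-m\beta^2).\tag{4}$$

*It is therefore $\varepsilon$-secure if $\sigma^2\ge\|Q\|_F\sqrt{m/(1-e^{-2\varepsilon})}$ for every coalition. If $m\beta^2\le3/4$, then also*

$$\mathcal L\le\tfrac1{16}\beta^2+O(\beta^3+m^2\beta^4),\tag{5}$$

*with an absolute implied constant.*

*Proof.* Taking $g=1$ in (1) and (2) gives $\mathcal L\le\sup_x\log\|f_x\|_\gamma^2$. Lemma 1 with $\lambda=E=1$ now yields (4). The refinement (5) is proved in the Appendix. ∎

**Example 1.** Consider the real MatDot or DFT scheme of [1]. Let $\Gamma$ bound $\|G^{\rm enc}_{\mathcal X}(G^{\rm sec}_{\mathcal X})^{-1}\|_F^2$ for all coalitions and both matrices. An explicit value appears in the proof of [1, Theorem 2], and that argument gives $\varepsilon$-security for $\sigma^2=\Gamma d/\varepsilon$.

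Here $m=2M$, and $Q$ has $d/m$ diagonal blocks, each of squared Frobenius norm at most $8\Gamma^2$. With signs it therefore suffices to take

$$\sigma^2=\Gamma\sqrt{8d/(1-e^{-2\varepsilon})}.$$

For $256\times256$ matrices and $\varepsilon=0.01$, the two formulas give about $1.3\cdot10^7\,\Gamma$ and $7.3\cdot10^3\,\Gamma$. A key of 768 bits lowers the prescribed variance by a factor of about 1800.

## IV. SDMM with Secret Masks

Signs remove the odd moments of the input, and the main term of (5) comes from the second moments. We now remove the dependence on the input from all moments up to a given order. The mask that does this has low rank, so the user can cheaply cancel it from the product.

Fix $k\ge1$ and put

$$\rho_0=8k^2,\qquad\rho_1=128k^4,\qquad w=4\rho_1^2,\qquad\ell=23k,\qquad E=1+\ell(w+1).$$

Thus $E=O(k^9)$. Throughout this section we assume $t,s,r\ge\rho_1$.

### A. Matching Moments with Low-Rank Matrices

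For a compactly supported signed measure $\mu$ on $\mathbb R^d$, define

$$\widehat\mu(z)=\sum_{j=0}^k\frac1{j!}\int\langle z,y\rangle^j\,d\mu(y).$$

We view $\widehat\mu$ in the ring of polynomials in $z_1,\dots,z_d$ modulo terms of degree above $k$. It records the moments of order at most $k$, and convolution of measures corresponds to multiplication. An element with constant term zero has vanishing $(k+1)$st power. In particular, $\widehat\mu$ is invertible for every probability measure $\mu$.

Let $\pi_x$ be the law of $(P_1AP_2,\,P_2^TBP_3)$, where the $P_i$ are independent uniform permutation matrices.

**Definition 3.** A *core* of size $\rho$ is a pair $(A^\circ,B^\circ)$ of $\rho\times\rho$ matrices. Its *blow-up* is the random pair with entries

$$V_{ij}=A^\circ_{\alpha_1(i),\alpha_2(j)},\qquad W_{jl}=B^\circ_{\alpha_2(j),\alpha_3(l)},$$

where $\alpha_1,\alpha_2,\alpha_3$ are independent uniform maps from $[t],[s],[r]$ to $[\rho]$. A *sample* of $x=(A,B)$ is the random core

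$$A^\circ_{ij}=A_{\iota_1(i),\iota_2(j)},\qquad B^\circ_{jl}=B_{\iota_2(j),\iota_3(l)},$$

where $\iota_1,\iota_2,\iota_3$ are independent uniform injections from $[\rho]$ to $[t],[s],[r]$.

Both matrices in a blow-up have rank at most $\rho$. Nevertheless, a signed combination of blow-ups reproduces the moments of the whole permuted input.

**Lemma 2.** *There are real numbers $c_\rho$, for $\rho_0\le\rho\le\rho_1$, that depend only on $k$ and satisfy $\sum c_\rho=1$ and $\sum|c_\rho|\le2$, with the following property. If $\pi_{x,\rho}$ is the law of the blow-up of a sample of $x$ of size $\rho$, then*

$$\widehat\pi_x=\sum_\rho c_\rho\widehat\pi_{x,\rho}\qquad\text{for every }x\in\mathbb R^d.$$

*Proof.* A monomial of degree at most $k$ involves at most $2k$ indices from $[t]$, $[s]$ and $[r]$ together. Each map $\alpha_i$ partitions the relevant indices according to their images. Given these three partitions, the classes of each are sent to distinct uniformly random indices of $x$. The conditional expectation of the monomial therefore does not depend on $\rho$.

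A given partition of $v$ indices into $v'$ classes occurs with probability

$$\rho^{-(v-v')}\prod_{j<v'}(1-j/\rho).$$

This is a polynomial in $1/\rho$ of degree at most $v$. Its value at zero is $1$ if $v'=v$, and $0$ otherwise.

Hence the moment under $\pi_{x,\rho}$ equals $P(1/\rho)$ for a polynomial $P$ of degree at most $2k$, and $P(0)$ is the moment under $\pi_x$. Take the weights from Lemma 3 in the Appendix. ∎

The next step hides the sample inside a distribution that does not depend on the input. Let $x\in[-1,1]^d$ and let $y$ be a sample of size $\rho\le\rho_1$. Let $\mathcal U_y$ and $\mathcal U$ be the uniform laws on

$$y+[-w,w]^{2\rho^2}\qquad\text{and}\qquad[-w-1,w+1]^{2\rho^2}.$$

The first cube lies inside the second, and the ratio of their volumes is

$$\Big(\frac w{w+1}\Big)^{2\rho^2}\ge1-\frac{2\rho^2}{w+1}\ge\frac12.$$

So $2\mathcal U-\mathcal U_y$ is a probability measure.

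Define $\theta_{x,\rho}$ as the law obtained by drawing a sample $y$, drawing a core from $\mathcal U_y$, and blowing up that core. Define $\theta'_{x,\rho}$ in the same way from $2\mathcal U-\mathcal U_y$. Their average is the law of a blow-up with core drawn from $\mathcal U$, and so does not depend on $x$. With $S=\sum|c_\rho|\le2$, put

$$\mu=\sum_\rho\frac{|c_\rho|}{2S}\big(\theta_{x,\rho}+\theta'_{x,\rho}\big),\qquad
\psi_x=\frac43\sum_\rho\left[\Big(\frac{|c_\rho|}{2S}-\frac{c_\rho}4\Big)\theta_{x,\rho}+\frac{|c_\rho|}{2S}\,\theta'_{x,\rho}\right].$$

In each sum the coefficients are nonnegative and add up to one. Thus $\mu$ and $\psi_x$ are probability laws on blow-ups, and $\mu$ does not depend on $x$. By construction,

$$4\mu-3\psi_x=\sum_\rho c_\rho\theta_{x,\rho}.\tag{6}$$

Finally, Lemma 4 in the Appendix provides a random integer $J\in\{0,\dots,\ell\}$ with $\mathbb E\binom Jj=3^j$ for $0\le j\le k$.

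**Algorithm 1** (the masked scheme).

1. Draw uniform permutation matrices and set $(A',B')=(P_1AP_2,\,P_2^TBP_3)$.
2. Draw $J$. Then independently draw $J$ pairs from $\psi_x$ and $\ell-J$ pairs from $\mu$. Let $(V,W)$ be their sum.
3. Run the sign scheme on $x'=(A'+V,\,B'+W)$, obtaining the product $C$.
4. Return $P_1^T\big(C-V(B'+W)-A'W\big)P_3^T$.

The expression in parentheses equals $A'B'=P_1ABP_3$, so the algorithm returns $AB$.

**Proposition 2.** *For $x\in[-1,1]^d$, the matrices $V$ and $W$ have rank at most $\ell\rho_1=O(k^5)$, and $x'\in[-E,E]^d$. The moments of $x'$ of order at most $k$ do not depend on $x$.*

*Proof.* The mask is a sum of $\ell$ blow-ups with entries bounded by $w+1$. This gives the bounds on the rank and the entries.

Let $\nu$ be the uniform law on $[-w,w]^d$, and let $v$ be drawn from $\nu$. A sample reads distinct entries, so the blow-up of a sample of $x+v$ has law $\theta_{x,\rho}$. The randomly permuted pair $x+v$ has law $\pi_x*\nu$. Apply Lemma 2 to $x+v$, average over $v$, and use (6). This gives

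$$\widehat\pi_x\,\widehat\nu=4\widehat\mu-3\widehat\psi_x=\widehat\mu\,(1-3\Delta),\qquad\text{where }\Delta=\widehat\psi_x\,\widehat\mu^{-1}-1.$$

Since $\Delta$ has constant term zero, $\Delta^{k+1}=0$. The law $\omega_x$ of the mask therefore satisfies

$$\widehat\omega_x=\mathbb E\big[\widehat\psi_x^{\,J}\widehat\mu^{\,\ell-J}\big]
=\widehat\mu^{\,\ell}\sum_{j=0}^k\mathbb E\binom Jj\Delta^j
=\widehat\mu^{\,\ell}\sum_{j=0}^k(3\Delta)^j
=\widehat\mu^{\,\ell}(1-3\Delta)^{-1}.$$

For fixed $x$, the mask is independent of the permutations. Hence $x'$ has law $\pi_x*\omega_x$, and

$$\widehat\pi_x\,\widehat\omega_x=\widehat\mu^{\,\ell+1}\,\widehat\nu^{-1}.$$

The right side does not depend on $x$. ∎

The full-rank noise $\nu$ occurs only in this proof. The user never generates it.

### B. Security Analysis

**Theorem 2.** *Let $k\ge1$ and $t,s,r\ge128k^4$. If $\sigma^2\ge5E^2\sqrt m\,\|Q\|_F$, then the masked scheme satisfies*

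$$\mathcal L\le3\cdot2^{-k}.$$

*In particular, let $0<\varepsilon\le1/2$, $k=\lceil\log_2(3/\varepsilon)\rceil$ and $n\ge128k^4$. Then a fixed scheme becomes $\varepsilon$-secure with $\sigma^2=O(n\log^{18}(1/\varepsilon))$.*

*Proof.* Apply Lemma 1 with $\lambda=4$. We have $m\lambda^2E^4\beta^2\le16/25$, so every $x'\in[-E,E]^d$ satisfies

$$\sum_{j\ge1}4^j\|f_{x'}^{(j)}\|_\gamma^2\le\tfrac53-1\le1.$$

By orthogonality,

$$\|f_{x'}-1\|_\gamma\le\tfrac12,\qquad\Big\|\sum_{j>k}f_{x'}^{(j)}\Big\|_\gamma\le2^{-k-1}.$$

On input $x$, the density of $Y/\sigma$ is $F_x=\mathbb Ef_{x'}$, which obeys the same two bounds by convexity. By Propositions 1 and 2, its components of degree at most $k$ do not depend on $x$. Putting $\eta=2^{-k}$, we obtain $\|F_x-F_0\|_\gamma\le\eta$.

Take the reference density $g=(1-\eta)F_0+\eta$. Then $g\ge\eta$ and $\|F_x-g\|_\gamma\le3\eta/2$. By (1) and (2), $\mathcal L\le9\eta/4$. The last assertion follows from (3) and $E=O(k^9)$. ∎

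### C. Complexity Analysis

The weights $c_\rho$ and the law of $J$ depend only on $k$ and can be precomputed. To sample from $2\mathcal U-\mathcal U_y$, draw from $\mathcal U$ and accept with probability $1-\frac12\,d\mathcal U_y/d\mathcal U$. This takes two trials on average.

To multiply a blow-up by an $n\times n$ matrix, add up the rows that have equal labels, multiply by the core, and copy the resulting rows. This takes $O(n^2+\rho^2n)$ operations, and multiplication on the other side is similar. There are $\ell=O(k)$ blow-ups, which gives the cost in Table I.

These corrections involve matrices with entries bounded by $E=O(\sigma)$ and sums of length $O(n)$. The error bound of Section II-C therefore keeps its form.

**Table I.** Sufficient variance and extra work for a fixed scheme, where $\varepsilon\le1/64$ and $k=\lceil\log_2(3/\varepsilon)\rceil$.

| Preprocessing | Noise variance | Extra operations for the user |
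|---|---|---|
| None [1] | $O(n^2/\varepsilon)$ | none |
| Signs | $O(n/\sqrt\varepsilon)$ | $O(n^2)$ sign changes |
| Masks, for $n\ge128k^4$ | $O(k^{18}n)$ | $O(kn^2+k^9n)$ in expectation |

## V. Lower Bounds

### A. Keys That Are Independent of the Input

The first bound allows any orthogonal map of $\mathbb R^d$, whether or not it respects the matrix product.

**Theorem 3.** *If $\tilde x=Ox$ for a random orthogonal matrix $O$ independent of $x$, then*

$$\mathcal L\ge\frac{\beta^2}{16(1+\beta)^2}.$$

*Proof.* Rescale $H$ so that $\sigma=1$ and $\operatorname{tr}Q^2=\beta^2$, and assume $\beta>0$. Let $\eta$ be a uniform sign. Take $x=0$ if $\eta=-1$, and take $x$ uniform on $\{\pm1\}^d$ if $\eta=1$. Consider

$$T=\|H^TY\|_2^2=x^TO^TQ^2Ox+2x^TO^TQH^TZ+Z^THH^TZ.$$

Given $\eta=-1$, this has mean $\operatorname{tr}Q$ and variance $2\beta^2$. Given $\eta=1$ and $O$, its mean is $\operatorname{tr}Q+\beta^2$. The three terms are then uncorrelated, so its variance is at most

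$$2\operatorname{tr}Q^4+4\operatorname{tr}Q^3+2\operatorname{tr}Q^2\le2\beta^2(1+\beta)^2.$$

It follows that $\operatorname{Cov}(\eta,T)=\beta^2/2$ and

$$\operatorname{Var}T\le\beta^2+\beta^2(1+\beta)^2+\beta^4/4\le2\beta^2(1+\beta)^2.$$

Apply Pinsker's inequality to the conditional law of $\eta$, and then the Cauchy–Schwarz inequality:

$$I(x;Y)\ge I(\eta;Y)\ge\tfrac12\,\mathbb E\big[\mathbb E[\eta\mid Y]^2\big]\ge\frac{\operatorname{Cov}(\eta,T)^2}{2\operatorname{Var}T}.\tag{7}$$

Substituting the covariance and the variance bound proves the theorem. ∎

Together with (5), this determines the leading constant.

**Corollary 1.** *As $\varepsilon\to0$ with $m$ fixed, the least variance giving $\varepsilon$-security is*

$$(1+o(1))\,\frac{\max_{\mathcal X}\|Q\|_F}{4\sqrt\varepsilon},$$

*both for the sign scheme and for the best orthogonal preprocessing independent of the input. The error term is uniform in $t,s,r$.*

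**Remark 1.** The mask in Theorem 2 has to depend on the input. Consider a fixed scheme with $\sigma\ge1$. Let $\tilde x=Ox+b$, where $(O,b)$ is independent of $x$ and $\|b\|_2^2\le d\sigma^2$. For the input above and $T=\|H^TY\|_2^2/\sigma^4$, we still have $\operatorname{Cov}(\eta,T)=\beta^2/2$, while (3) gives $\mathbb ET^2=O(n^4/\sigma^4)$. By (7), $\mathcal L=\Omega(\sigma^{-4})$.

### B. Keys of Bounded Length

The second bound allows the key to depend on the input. It also allows a small perturbation, so that keys with real parameters are covered after rounding.

We use the Hanson–Wright inequality in its moment generating function form [18]. There are absolute constants $c_0,C_0>0$ such that, for $x$ uniform on $\{\pm1\}^d$ and symmetric $G$,

$$\mathbb E\,e^{\tau(x^TGx-\operatorname{tr}G)}\le e^{C_0\tau^2\|G\|_F^2}\qquad\text{whenever }|\tau|\,\|G\|_2\le c_0.$$

**Theorem 4.** *Let $\mathcal F$ be a set of at most $e^\kappa$ affine isometries of $\mathbb R^d$. Suppose $\tilde x=\Phi(x)+v$, where $\Phi\in\mathcal F$ and $\|v\|_2\le1$, and where $\Phi$ and $v$ may be random and may depend on $x$. If $\sigma^2\ge\|Q\|_2$, then*

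$$\mathcal L\ge\frac{\operatorname{tr}Q-5\|Q\|_2}{64\sigma^2}-C\kappa$$

*for an absolute constant $C$.*

*Proof.* Rescale so that $\sigma=1$ and $\|Q\|_2\le1$. Let $x$ be uniform on $\{\pm1\}^d$. Write $\Psi(x)=O_\Psi x+b_\Psi$ for $\Psi\in\mathcal F$, and put $z=O_\Phi x$ and $a=\mathbb E\,z^TQz$.

We first bound $a$. Set $\tau=\min\{c_0,1/(2C_0)\}$. Since $\|Q\|_F^2\le\operatorname{tr}Q$, each fixed $\Psi$ satisfies

$$\mathbb E\exp(-\tau\,x^TO_\Psi^TQO_\Psi x)\le\exp(-\tfrac\tau2\operatorname{tr}Q).$$

Summing over $\mathcal F$ and using Jensen's inequality gives $a\ge\frac12\operatorname{tr}Q-\kappa/\tau$.

Next, define

$$g_\Psi(y)=\tfrac18O_\Psi^TH^T(y-Hb_\Psi),\qquad F(x,y)=\max_{\Psi\in\mathcal F}\Big(\langle g_\Psi(y),x\rangle-\tfrac12\|g_\Psi(y)\|_2^2\Big).$$

For each fixed $y$ we have $\mathbb E_xe^{F(x,y)}\le e^\kappa$. The Donsker–Varadhan formula therefore gives $I(x;Y)\ge\mathbb EF(x,Y)-\kappa$.

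Choose $\Psi=\Phi$ in the maximum. Since $Z$ is independent of $(x,\Phi,v)$,

$$\begin{aligned}
\mathbb EF(x,Y)&\ge\tfrac18\,\mathbb E\,z^TQ(z+v)-\tfrac1{128}\big(\mathbb E\|Q(z+v)\|_2^2+\operatorname{tr}Q\big)\\
&\ge\tfrac1{16}(a-\|Q\|_2)-\tfrac1{64}(a+\|Q\|_2)-\tfrac1{128}\operatorname{tr}Q.
\end{aligned}$$

The second line uses $2|z^TQv|\le z^TQz+v^TQv$, together with $v^TQv\le\|Q\|_2$ and $Q^2\preceq Q$. Inserting the bound on $a$ completes the proof. ∎

**Corollary 2.** *For a fixed scheme there is $c>0$ such that the following holds for large $n$. If a preprocessing of the form in Theorem 4 is $\varepsilon$-secure and $\kappa+\varepsilon\le cn^2$, then*

$$\sigma^2\ge\frac{cn^2}{\kappa+\varepsilon}.$$

*Proof.* Extra noise cannot increase the leakage, so Theorem 4 applies with variance $\max\{\sigma^2,\|Q\|_2\}$. By (3), this maximum is $\Omega(n^2/(\kappa+\varepsilon))$. For small $c$ it must equal $\sigma^2$. ∎

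Taking $\kappa=0$ shows that the order $n^2/\varepsilon$ is necessary without a key.

The masked scheme has the form in Theorem 4 with $\kappa=O(k^5n\log n)$. To see this, record the signs, permutations, core sizes and labels, and round each core entry to a multiple of $1/(\ell\sqrt d)$. When $k$ is polylogarithmic in $n$, Theorem 2 is therefore optimal up to polylogarithmic factors among isometries with keys of that length.

## VI. Conclusion

A private key, which is of no use to a perfectly secure scheme, changes the trade-off between leakage and accuracy in analog SDMM. Signs replace the order $n^2/\varepsilon$ of the noise variance by its square root. For sufficiently large matrices, input-dependent masks make the dependence on $\varepsilon$ polylogarithmic. The exponent 18 has not been optimized, and a mask with practical constants remains to be found. A security analysis that includes intermediate rounding is also left open.

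## Appendix

**Lemma 3.** *There are real numbers $c_\rho$, for $\rho_0\le\rho\le\rho_1$, with $\sum|c_\rho|\le2$ and $P(0)=\sum c_\rho P(1/\rho)$ for every real polynomial $P$ of degree at most $2k$. In particular, $\sum c_\rho=1$.*

*Proof.* Let $\|P\|$ be the maximum of $|P|$ on $[0,1/\rho_0]$. Markov's inequality for polynomials gives

$$\|P'\|\le2(2k)^2\rho_0\|P\|=\rho_0^2\|P\|.$$

Every point of the interval lies within $1/\rho_1=1/(2\rho_0^2)$ of some node $1/\rho$. Hence $\|P\|\le\max_\rho|P(1/\rho)|+\frac12\|P\|$, and so $|P(0)|\le2\max_\rho|P(1/\rho)|$. By the Hahn–Banach theorem, the functional $(P(1/\rho))_\rho\mapsto P(0)$ is represented by a vector of $\ell_1$-norm at most 2. ∎

**Lemma 4.** *There is a random integer $J\in\{0,\dots,23k\}$ with $\mathbb E\binom Jj=3^j$ for $0\le j\le k$.*

*Proof.* The geometric law $g_i=\frac14(\frac34)^i$, $i\ge0$, has these binomial moments. We move its tail onto $\{0,\dots,k\}$.

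Let $P_0,\dots,P_k$ be the Lagrange polynomials for the nodes $0,\dots,k$, and recall that $\ell=23k$. Put

$$a_j=g_j+\sum_{i>\ell}g_iP_j(i)\quad(0\le j\le k),\qquad a_j=g_j\quad(k<j\le\ell).$$

By interpolation, $(a_j)$ and $(g_i)$ integrate every polynomial of degree at most $k$ equally. It remains to check that $a_j\ge0$. For $i>k$,

$$|P_j(i)|\le\binom kj\binom ik\le2^k\cdot15^k\Big(\frac{16}{15}\Big)^i.$$

Since $(5/4)^{23}>160$, we obtain for $j\le k$

$$\sum_{i>\ell}g_i|P_j(i)|\le30^k\Big(\frac45\Big)^{\ell}\le\Big(\frac3{16}\Big)^k\le\frac14\Big(\frac34\Big)^k\le g_j.\qquad∎$$

*Proof of (5).* Assume $\beta>0$. Replacing $D_2$ by $-D_2$ negates $\tilde x$, so the odd components of $f_x$ vanish. Write $f_x=1+f_x^{(2)}+R_x$. Lemma 1 with $E=1$ and $\lambda^2=3/(4m\beta^2)\ge1$ gives

$$\|R_x\|_\gamma^2\le\lambda^{-4}\le2m^2\beta^4.$$

The signs at distinct positions are uncorrelated, so $\mathbb E\,\tilde x\tilde x^T=\operatorname{diag}(x_e^2)$. By Proposition 1,

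$$\|f_x^{(2)}\|_\gamma^2=\frac1{2\sigma^4}\sum_{e,e'}Q_{ee'}^2\,x_e^2x_{e'}^2\le\frac{\beta^2}2.\tag{8}$$

For any distribution of $x$, the average $\bar f$ obeys the same bounds, and satisfies (8) with $\mathbb Ex_e^2$ in place of $x_e^2$.

Let $f=1+f^{(2)}+R$ be any of these densities, and put $\varphi(y)=(1+y)\log(1+y)-y$. Then $\mathrm{KL}(f\|1)=\int\varphi(f-1)\,d\gamma$, and

$$\varphi(y)=\tfrac12y^2+O(\min\{y^2,|y|^3\})\qquad(y\ge-1).$$

For $y=f^{(2)}+R$, the minimum is at most $8|f^{(2)}|^3+4R^2$, as one sees by considering which summand is larger in absolute value. Gaussian hypercontractivity gives $\int|f^{(2)}|^3d\gamma\le8\|f^{(2)}\|_\gamma^3$. Since $f^{(2)}$ and $R$ are orthogonal,

$$\mathrm{KL}(f\|1)=\tfrac12\|f^{(2)}\|_\gamma^2+O(\beta^3+m^2\beta^4).$$

The identity in (1), combined with (8), now yields

$$I(x;Y)=\frac1{4\sigma^4}\sum_{e,e'}Q_{ee'}^2\operatorname{Cov}(x_e^2,x_{e'}^2)+O(\beta^3+m^2\beta^4).$$

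Random variables with values in $[0,1]$ have covariance at most $1/4$. The main term is therefore at most $\beta^2/16$. ∎
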